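\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathscr{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Girsanov reweighting in Wasserstein distance]{Girsanov reweighting in Wasserstein distance:\\ explicit constants and large drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
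Let $\widehat\mu_n$ be the empirical measure of $n$ Brownian paths, reweighted through the Girsanov theorem to approximate the law $\Q$ of a diffusion $X$. Coste proved that $\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)$ lies asymptotically between $\sqrt{2\lambda_d}$ and $4\sqrt{2\lambda_d}$, where $\lambda_d$ is the Dirichlet eigenvalue of the unit ball.

We replace the factors $1$ and $4$ by $1.027$ and $9/8$. The limit $c_d$ exists, it is equivalent to $4\sqrt\pi\,d/\Gamma(1/4)^2$ in high dimension, and it is strictly larger than the nearest-sample constant of Dereich and Lifshits.

We then allow non-Brownian proposals and drifts of size $\sqrt{\log n}$, a range which reaches up to the Chatterjee--Diaconis threshold. We prove that
$$\W_p^p(\widehat\mu_n,\Q)\sim c_d^p\,\E\big[(\log n-\En(X))^{-p/2}\big],$$
where $\En$ is the energy of the change of drift along the path.
\end{abstract}

\maketitle
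\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and statement of the results}

\subsection{Importance sampling on path space}

Importance sampling approximates a target law $\Q$ using independent samples $Y_1,\dots,Y_n$ from another law $\PP$, the proposal. If $Z=d\Q/d\PP$, the approximation is
\begin{equation}\label{eq:mu}
\widehat\mu_n=\frac1{nS_n}\sum_{i=1}^nZ(Y_i)\delta_{Y_i},\qquad S_n=\frac1n\sum_{i=1}^nZ(Y_i).
\end{equation}
Chatterjee and Diaconis \cite{CD} showed that, when $\log Z$ is concentrated, the method starts to work once $\log n$ exceeds the relative entropy of $\Q$ with respect to $\PP$. For measures on $\R^d$, Coste and Goldman \cite{CG} described how the Wasserstein error of $\widehat\mu_n$ depends on the two laws.

Coste \cite{Coste} studied the same error on path space. There, $\PP$ is the Wiener measure and $\Q$ is the law of a diffusion with a bounded Lipschitz drift. His theorem says that almost surely
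\begin{equation}\label{eq:coste}
\sqrt{2\lambda_d}\le\liminf\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)\le\limsup\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)\le4\sqrt{2\lambda_d},
\end{equation}
where $\lambda_d$ is the lowest Dirichlet eigenvalue of $-\frac12\Delta$ in the unit ball of $\R^d$. He conjectured that there is a limit, and left three questions open. Where is it in this interval? Is it the constant obtained by sending each path to its nearest sample? How does the cost depend on $\Q$?

\bigskip
\noindent\textbf{Contribution.} We locate the limit within $10\%$ in every dimension and find its exact growth as $d\to\infty$. We show that the answer to the second question is no. For the third, a fixed drift has no effect on the limit. The target becomes visible when its relative entropy is of order $\log n$, and we compute the cost exactly in that regime.

\subsection{Notations}
We fix $p\ge1$ and $d\ge1$ and write $L=\log n$. Paths belong to the space $\mathscr C$ of continuous functions $[0,1]\to\R^d$ vanishing at $0$, with the norm $\|x\|=\sup_t|x(t)|$. The closed balls $B(x,r)$ and the Wasserstein distance $\W_p$ refer to this norm. We write $W$ for a Brownian motion, $\mathbb W$ for its law, $\BB$ for the law of the Brownian bridge, and $\gamma$ for the standard Gaussian measure in finite dimension. Relative entropy is denoted by $H(\cdot\mid\cdot)$. Constants $C$ may change from line to line, and never depend on $n$, $r$, $\eta$ or $\alpha$.

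\subsection{The Brownian constant}

A \emph{self-coupling} of a law is a coupling of this law with itself. The least mutual information between two Brownian bridges that stay within distance $r$ is
\begin{equation}\label{eq:J}
J(r)=\inf\big\{H(\pi\mid\BB\otimes\BB):\ \pi\text{ self-coupling of }\BB,\ \|x-y\|\le r\ \ \pi\text{-a.s.}\big\}.
\end{equation}
We check in Section \ref{sec:self} that
$$c_d=\lim_{r\to0}r\sqrt{J(r)}$$
exists. This number will be the limit in \eqref{eq:coste}. We compare it with the constant $\kappa_d$ of Dereich and Lifshits \cite[Theorems 5.1 and 6.1]{DL}. For independent Brownian paths $W,W_1,W_2,\dots$, they proved that
\begin{equation}\label{eq:kappa}
-r^2\log\mathbb W(B(W,r))\xrightarrow[r\to0]{}\kappa_d\quad\text{a.s.},\qquad \E\min_{i\le n}\|W-W_i\|\sim\sqrt{\kappa_d/\log n}.
\end{equation}

\begin{theorem}\label{thm:constant}
The constant $c_d$ has the following properties.
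\begin{enumerate}
\item[(i)] For every $d$, we have $1.027\sqrt{2\lambda_d}<c_d<\frac98\sqrt{2\lambda_d}$. Moreover, $1.63<c_1<1.77$.
\item[(ii)] Let $c_*=4\sqrt\pi/\Gamma(1/4)^2=0.539\ldots$ Then $c_d\ge c_*d$ for every $d$, and $c_d\sim c_*d$ as $d\to\infty$.
\item[(iii)] For every $d$, we have $c_d>\sqrt{\kappa_d}$.
\end{enumerate}
\end{theorem}

For $d=1$, the interval in \eqref{eq:coste} is $[\pi/2,2\pi]$. Since $\sqrt{2\lambda_d}\sim d/2$, part (ii) shows that no factor below $2c_*=1.078\ldots$ can replace $9/8$ in all dimensions. Parts (i) and (iii) also improve the bound $\kappa_d\le8\lambda_d$ of \cite[Remark 6.2]{DL} to $\kappa_d<\frac{81}{32}\lambda_d$.

\subsection{Girsanov reweighting}

Let $\Q$ and $\PP$ be the laws of the solutions of
$$dX_t=h(t,X_t)dt+dW_t,\qquad dY_t=g(t,Y_t)dt+dW_t,\qquad X_0=Y_0=0.$$
The drifts, hence also $\Q$, $\PP$ and $Z$, may depend on $n$. We assume that for some $\delta\in(0,1)$ and all large $n$,
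\begin{equation}\label{eq:A1}
\sup|h|=O(\sqrt L),\qquad \tfrac12\sup|h-g|^2\le(1-\delta)L,
\end{equation}
and that
\begin{equation}\label{eq:A2}
h\text{ and }g\text{ have Lipschitz constants }o(\sqrt L)\text{ in space and }o(L)\text{ in time.}
\end{equation}
Any two fixed bounded Lipschitz drifts satisfy these conditions. The \emph{energy} of a path is
$$\En(x)=\frac12\int_0^1|h-g|^2(t,x(t))\,dt,$$
so that $\E[\En(X)]=H(\Q\mid\PP)$.

\begin{theorem}\label{thm:girsanov}
Under \eqref{eq:A1} and \eqref{eq:A2}, for every $p\ge1$,
\begin{equation}\label{eq:main}
\frac{\W_p^p(\widehat\mu_n,\Q)}{\E\big[(\log n-\En(X))^{-p/2}\big]}\longrightarrow c_d^p\qquad\text{in probability.}
\end{equation}
If the drifts do not depend on $n$, the convergence is almost sure.
\end{theorem}

In the setting of \cite{Coste}, the two theorems replace \eqref{eq:coste} by
$$1.027\sqrt{2\lambda_d}<\lim_{n\to\infty}\sqrt{\log n}\,\W_p(\widehat\mu_n,\Q)=c_d<\tfrac98\sqrt{2\lambda_d}\qquad\text{a.s.}$$
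They also settle the question examined numerically in \cite[Section 1.5]{Coste}. Take $h=g=0$, and let $\nu_n$ give each sample the Wiener mass of its Vorono\"i cell. By \eqref{eq:kappa}, the triangle inequality and Fatou's lemma,
$$\liminf\sqrt{\log n}\;\E\W_1(\widehat\mu_n,\nu_n)\ge c_d-\sqrt{\kappa_d}>0 .$$

Formula \eqref{eq:main} simplifies when $\En(X)$ is within $o(L)$ of its mean, in probability. This holds for drifts depending only on time. It also holds in the small-noise scaling, where both drifts have the form $\sqrt L\,b(t,x/\sqrt L)$ with $b$ fixed, because $X/\sqrt L$ then converges to a deterministic path. In these cases,
$$\W_p(\widehat\mu_n,\Q)\sim\frac{c_d}{\sqrt{\log n-H(\Q\mid\PP)}}.$$
The logarithm of the sample size giving an error $\eps$ is thus, to first order, the sum of the Chatterjee--Diaconis threshold and of $c_d^2/\eps^2$.

\section{Discussion}

\subsection{Limitations}
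We have no closed form for $c_d$ in a fixed dimension, and the gap produced by the proof of Theorem \ref{thm:constant}(iii) is very small. We do not claim that \eqref{eq:A2} is optimal. Theorem \ref{thm:girsanov} gives no rate of convergence, and it excludes the window where the energy is $(1-o(1))\log n$.

\subsection{Related work}
The order $(\log n)^{-1/2}$ was obtained by Boissard and Le Gouic \cite{BLG} for the Wiener measure and by He and Yuan \cite{HY} for It\^o processes. Dereich and Scheutzow \cite{DS} proved that a sharp constant exists for optimal quantization. Like \cite{DL}, they cut time into blocks, and so do we.

Minimizing mutual information with both marginals prescribed is standard in source coding; see Saldi, Linder and Y\"uksel \cite{SLY}. The passage from such a coupling to a random sample is the soft covering method of Wyner and Cuff \cite{Cuff}. For a fixed target, our proof of the existence of a limit adapts these ideas. The main points of this note are the estimates on the limit and the role of the weights. The lower bound in Section \ref{sec:girsanov} is the union bound of \cite{Coste}, restricted to typical paths.

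The optimization over frequencies in Section \ref{sec:lower} is the usual Gaussian rate allocation. In Section \ref{sec:upper}, we write a strongly log-concave vector as a multiple of the difference of two Gaussian vectors. Such representations are known: see Song \cite[Lemma 2.4]{Song}, who also credits an argument of Eldan. We need in addition a bound on the mutual information of the two vectors, which we derive from the F\"ollmer martingale as presented by Eldan and Mikulincer \cite{EM}.

\subsection{AI disclosure}
This note was written by an AI model. The proofs have not been formalized.

\section{Self-couplings of the Brownian bridge}\label{sec:self}

Let $\|x\|_*=\min_\ell\|x-\ell\|$, the minimum being over affine functions $\ell:[0,1]\to\R^d$. Define $J_*\le J$ as in \eqref{eq:J}, with $\|\cdot\|_*$ in place of $\|\cdot\|$. By compactness, lower semicontinuity and convexity, both infima are attained at symmetric couplings. This section proves the following.

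\begin{lemma}\label{lem:limit}
As $r\to0$, the functions $r^2J(r)$ and $r^2J_*(r)$ have the same finite limit $c_d^2$.
\end{lemma}

Given an integer $N$, the \emph{skeleton} $\bar x$ of a path $x$ is its linear interpolation at the times $k/N$. Its \emph{bridges} are
$$b_k(x)(s)=\sqrt N\,(x-\bar x)\Big(\frac{k-1+s}N\Big),\qquad s\in[0,1],\quad1\le k\le N.$$
Under $\mathbb W$ or $\BB$, the bridges are independent with law $\BB$, and independent of the skeleton. Note that $\|b_k(x)\|_*\le\sqrt N\|x\|_*\le\sqrt N\|x\|$.

\subsection{Small balls and quantization}

For $\mu\in\{\mathbb W,\BB\}$, we have $-\log\mu(B(0,r))\sim\lambda_dr^{-2}$ as $r\to0$; see Appendix \ref{app}.

\begin{lemma}\label{lem:quant}
Let $\mu\in\{\mathbb W,\BB\}$ and $r\le1$. There are disjoint Borel sets $C_1,C_2,\dots$ of diameter at most $r$ such that, for every $v\ge0$, the sets with $\log j\le Cr^{-2}+2v$ have total mass at least $1-e^{-v}$.
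\end{lemma}

\begin{proof}
Put $\varphi=-\log\mu(B(0,r/8))$. Gaussian isoperimetry shows that, outside a set of mass $e^{-v}$,
$$-\log\mu(B(x,r/4))\le\varphi+\tfrac12\big(\sqrt{2\varphi}+\sqrt{2v}\big)^2\le3\varphi+2v;$$
see \cite[proof of Lemma 4.1]{DL}. A maximal family of disjoint balls of radius $r/4$ centered at such points has at most $e^{3\varphi+2v}$ members, and the doubled balls cover all such points. List the doubled balls for $v=1,2,\dots$ and make them disjoint.
\end{proof}

\subsection{Repairing the marginals}

\begin{lemma}\label{lem:repair}
For $r\le1$, we have $J(r)\le Cr^{-2}$. If $\pi$ is a probability on $\{\|x-y\|\le r\}$ whose marginals are within total variation distance $\tau$ of $\BB$, then
$$J(r)\le H(\pi\mid\BB\otimes\BB)+C\sqrt\tau\,r^{-2}+C.$$
\end{lemma}

\begin{proof}
Let $\sigma\le\BB$ be a measure of mass $s$, and put $\sigma_j=\sigma(C_j)$. The measure $\pi_2=\sum_j\sigma|_{C_j}\otimes\sigma|_{C_j}/\sigma_j$ has both marginals equal to $\sigma$ and lives on $\{\|x-y\|\le r\}$. Its density $R_2$ with respect to $\BB^{\otimes2}$ is at most $1/\sigma_j$ on $C_j^2$. The inequality $a\log(1/a)\le a\log(1/b)+b$, followed by Cauchy--Schwarz and Lemma \ref{lem:quant}, gives
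$$\int R_2\log R_2\,d\BB^{\otimes2}\le\sum_j(2\sigma_j\log j+j^{-2})\le C\sqrt s\,r^{-2}+2 .$$
Taking $\sigma=\BB$ proves the first claim.

For the second, we may assume that $\pi$ has finite entropy and, after symmetrization, that it is symmetric with marginal $\nu$. Let $w=1/\max(1,d\nu/d\BB)$ and $\pi_1=w(x)w(y)\pi$. The common marginal of $\pi_1$ is $\BB-\sigma$ for some $\sigma\ge0$ of mass at most $2\tau$. The density $R_1$ of $\pi_1$ is smaller than that of $\pi$, so $\int R_1\log R_1\,d\BB^{\otimes2}\le H(\pi\mid\BB^{\otimes2})+1$. Now $\pi_1+\pi_2$ is admissible in \eqref{eq:J}, and
$$(R_1+R_2)\log(R_1+R_2)\le R_1\log(2R_1)+R_2\log(2R_2).$$
Integrating this inequality ends the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}

If $(X,Y)$ is admissible for $J_*(r/\sqrt N)$, then each pair $(b_k(X),b_k(Y))$ is admissible for $J_*(r)$. Entropy relative to a product measure is superadditive, so $J_*(r/\sqrt N)\ge NJ_*(r)$. Since $J_*$ is nonincreasing, $r^2J_*(r)$ converges to its supremum as $r\to0$. The limit is finite by Lemma \ref{lem:repair}.

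It remains to bound $J$ by $J_*$. Let $(X,Y)$ be optimal for $J_*(r)$, and choose measurably an affine $\ell$ such that $D=X-Y-\ell$ has norm at most $r$. Fix a small $\eta>0$ and put $a=\eta^3$. A Brownian bridge is the sum of three independent parts: its linear interpolation $X^0$ at the times $0,a,1-a,1$, a bridge $X^1$ on the middle interval, and a pair $X^2$ of bridges on the two end intervals. Let $D^0$ be the piecewise linear path that equals $D$ at $a$ and $1-a$ and vanishes at $0$ and $1$. Then $X^1-Y^1=D-D^0$ on the middle interval.

We draw three more objects, independent of each other and of $(X,Y)$. The first is a copy $G$ of $X^0$. The second is a piecewise linear path $\zeta$ of the same type, whose two free values are independent and uniform in the ball of radius $\eta r$. The third is a coupling $(\widetilde X^2,\widetilde Y^2)$ of the end bridges at distance at most $\eta r$, with entropy $2J(\eta r/\sqrt a)\le C\eta r^{-2}$. Set
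$$X'=G+X^1+\widetilde X^2,\qquad Y'=(G-D^0-\zeta)+Y^1+\widetilde Y^2 .$$
Then $\|X'-Y'\|\le(1+2\eta)r$, and $X'$ has law $\BB$. Given everything except $G$, the path $G-D^0-\zeta$ is a shift by $O(r)$ of a fixed nondegenerate Gaussian vector of $\R^{2d}$. So the law of $Y'$ tends to $\BB$ in total variation as $r\to0$.

We compute the entropy of $(X',Y')$ by the chain rule. The middle bridges contribute at most $J_*(r)$ and the end bridges at most $C\eta r^{-2}$. The piecewise linear parts contribute $O(\log(1/r))$, thanks to $\zeta$. Lemma \ref{lem:repair} gives
$$J((1+2\eta)r)\le J_*(r)+(C\eta+o(1))r^{-2}.$$
We conclude by letting $r\to0$ and then $\eta\to0$. \qed

\section{Proof of the bounds on the constant}\label{sec:constant}

We use the function $f(z)=z-\log(1+z)$. A centered real random variable with variance $1+z$ has entropy at least $f(z)/2$ relative to $\gamma$, with equality if it is Gaussian. We also use the uniformly convergent expansion
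\begin{equation}\label{eq:KL}
x(t)=\sum_{k\ge1}\xi_k\frac{\sqrt2\sin(k\pi t)}{k\pi},
\end{equation}
whose coefficients $\xi_k\in\R^d$ are independent standard Gaussian vectors under $\BB$.

A measure is \emph{strongly log-concave} if it has a log-concave density with respect to $\gamma$. Such a measure $\nu$ has covariance at most $I$ by the Brascamp--Lieb inequality. It satisfies Talagrand's inequality $\W_2^2(\cdot,\nu)\le2H(\cdot\mid\nu)$ for the Euclidean distance \cite{BL}. Its one-dimensional marginals are strongly log-concave by Pr\'ekopa's theorem, so they are images of $\gamma$ under increasing $1$-Lipschitz maps \cite{Caf}.

\subsection{Proof of the lower bounds}\label{sec:lower}

Let $(X,Y)$ be optimal for $J(r)$, and put $U=(X+Y)/\sqrt2$, $V=(X-Y)/\sqrt2$ and $\varrho=r/\sqrt2$. Let $z_{k,i}$ be the correlation between the coefficients $\xi_{k,i}$ of $X$ and $Y$. The corresponding coefficients of $U$ and $V$ have variances $1+z_{k,i}$ and $1-z_{k,i}$. By rotation invariance and superadditivity,
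\begin{equation}\label{eq:UV}
J(r)\ge H(U\mid\BB)+H(V\mid\BB),\qquad H(U\mid\BB)\ge\tfrac12\sum f(z_{k,i}),\qquad H(V\mid\BB)\ge\tfrac12\sum f(-z_{k,i}).
\end{equation}
Since $\|V\|\le\varrho$, we also have
$$\sigma^2:=\E\int_0^1|V|^2=\sum\frac{1-z_{k,i}}{(k\pi)^2}\le\varrho^2 .$$

Let $\Phi\ge0$ be convex with $\Phi(0)=0$. For $b\ge0$ and $|z|<1$, we have $\Phi(z)+b(1-z)\ge\int_0^1\min(\Phi',b)$. Also, $\sum_k\min(a,\theta/(k\pi)^2)\sim2\sqrt{a\theta}/\pi$ as $\theta\to\infty$, for each $a>0$. Fatou's lemma then gives
\begin{equation}\label{eq:alloc}
\sum_{k,i}\Phi(z_{k,i})+\theta\sigma^2\ge\Big(\frac{2d}\pi\int_0^1\sqrt{\Phi'}-o(1)\Big)\sqrt\theta .
\end{equation}

We first take for $\Phi$ the function $F(z)=\frac12(f(z)+f(-z))=-\frac12\log(1-z^2)$. A Beta integral gives
$$\iota:=\int_0^1\sqrt{F'}=\int_0^1\sqrt{\frac z{1-z^2}}\,dz=\frac{\pi c_*}{\sqrt2}.$$
With $\sqrt\theta=d\iota/(\pi\varrho^2)$, inequalities \eqref{eq:UV} and \eqref{eq:alloc} give $\varrho^2J(r)\ge(d\iota/\pi)^2-o(1)$. This means that $c_d\ge c_*d$.

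We next take $\Phi=f/2$ and $\theta=t\varrho^{-4}$, with $t>0$ fixed. Let $\Lambda(t)$ be the lowest Dirichlet eigenvalue of $-\frac12\Delta-t|x|^2$ in the unit ball. The variational formula for entropy and \eqref{eq:FK} give
$$H(V\mid\BB)-\theta\sigma^2\ge-\log\int_{B(0,\varrho)}e^{\theta\int_0^1|x|^2}\,\BB(dx)=(\Lambda(t)+o(1))\varrho^{-2}.$$
Adding this to \eqref{eq:alloc}, we obtain
\begin{equation}\label{eq:Lambda}
c_d^2\ge2\Lambda(t)+\omega d\sqrt{2t},\qquad\omega=\frac2\pi\int_0^1\sqrt{f'}=\frac2\pi\big(\sqrt2-\log(1+\sqrt2)\big)=0.3392\ldots
\end{equation}
Appendix \ref{app} shows that $\Lambda(t)\ge z\lambda_d$ for $t=2\lambda_d^2(1-z^2)/d^2$ and $0<z<1$. The best choice of $z$ yields
$$c_d^2\ge2\lambda_d\sqrt{1+\omega^2}>(1.027)^2\cdot2\lambda_d.$$
For $d=1$, the appendix also gives $\Lambda(3/4)>1.131$. Hence $c_1^2>2.677>(1.63)^2$.

\subsection{Proof of the upper bounds}\label{sec:upper}

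\subsubsection{A coupling with prescribed difference}

\begin{lemma}\label{lem:follmer}
Let $\nu$ be centered and strongly log-concave. There are a self-coupling $(X,Y)$ of $\gamma$ such that $(X-Y)/\sqrt2$ has law $\nu$, and a random symmetric matrix $0\le M\le I$ with $\E M=I-\Cov\nu$, such that
$$\mathcal I(\nu):=H((X,Y)\mid\gamma\otimes\gamma)\le H(\nu\mid\gamma)+\tfrac12\E\tr f(M),\qquad\E\tr f(-M)\le2H(\nu\mid\gamma).$$
\end{lemma}

\begin{proof}
By \cite[(10), (12), Proposition 1 and Lemma 3]{EM}, there are a Brownian motion $B$ and adapted symmetric matrices $0\le\Gamma_t\le I$ such that $V=\int_0^1\Gamma_tdB_t$ has law $\nu$ and
\begin{equation}\label{eq:EM}
2H(\nu\mid\gamma)=\E\int_0^1\frac{\tr[(I-\Gamma_t)^2]}{1-t}\,dt.
\end{equation}
Let $B'$ be an independent Brownian motion, and set
$$U=\int_0^1(2I-\Gamma_t^2)^{1/2}dB'_t,\qquad M=I-\int_0^1\Gamma_t^2\,dt.$$
By L\'evy's characterization, $X=(U+V)/\sqrt2$ and $Y=(U-V)/\sqrt2$ have law $\gamma$. It\^o's isometry gives $\E M$. Given $B$, the vector $U$ is centered Gaussian with covariance $I+M$. The first inequality follows from rotation invariance, the chain rule and convexity of entropy.

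Let $e$ be a unit eigenvector of $M$ with eigenvalue $z$, and put $s_t=|\Gamma_te|$. Then $\int_0^1s_t^2dt=1-z$ and $|(I-\Gamma_t)e|\ge1-s_t$. For $\theta\ge0$, minimizing over the value of $s_t$ shows that
$$\frac{(1-s_t)^2}{1-t}+\theta s_t^2\ge\frac\theta{1+\theta(1-t)}.$$
Therefore
$$\int_0^1\frac{|(I-\Gamma_t)e|^2}{1-t}\,dt\ge\sup_{\theta\ge0}\big[\log(1+\theta)-\theta(1-z)\big]=f(-z).$$
Sum over an eigenbasis of $M$ and use \eqref{eq:EM}.
\end{proof}

We apply the lemma to Gaussian measures conditioned on a tube. Let $K_m\subset\R^{dm}$ be the set of $(\xi_1,\dots,\xi_m)$ for which the $m$-th partial sum of \eqref{eq:KL} has norm at most $\varrho$. Let $\nu_m$ be $\mathcal N(0,\Sigma)$ conditioned on $K_m$, where $0<\Sigma\le I$.

Complete the two vectors given by the lemma with independent Gaussian coefficients for $k>m$. This gives self-couplings of $\BB$ with entropy $\mathcal I(\nu_m)$. They form a tight sequence, and every limit point lives on $\{\|x-y\|\le\sqrt2\varrho\}$. By lower semicontinuity,
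\begin{equation}\label{eq:liminf}
J(\sqrt2\varrho)\le\liminf_{m\to\infty}\mathcal I(\nu_m).
\end{equation}
The function $\varphi(s)=-\log\mathcal N(0,\Sigma)(sK_m)$ is convex by log-concavity. Changing variables and differentiating at $s=1$ gives, for $0<\eta<1$,
\begin{equation}\label{eq:virial}
\tr(I-\Sigma^{-1}\Cov\nu_m)=-\varphi'(1)\le\frac{\varphi(1-\eta)-\varphi(1)}\eta .
\end{equation}

\subsubsection{The factor $9/8$}

On $[0,1)$, consider
$$f_1(z)=\frac{f(z)}z=1-\int_0^1\frac{ds}{1+sz},\qquad f_2(z)=\frac{f(-z)}z=\int_0^1\frac{ds}{1-sz}-1 .$$
Both functions are increasing and vanish at $0$. The first is concave and the second is convex. With $a_2=f_1'(4/5)/f_2'(4/5)$, the concave function $f_1-a_2f_2$ attains its maximum $a_1\ge0$ at $4/5$. Thus $f(z)\le a_1z+a_2f(-z)$. Since $f_2(4/5)=\frac54\log5-1>1$,
$$a_1+a_2\le f_1(4/5)=1-\tfrac54\log\tfrac95=0.26526\ldots<\tfrac{17}{64}.$$

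Take $\Sigma=I$, so that $H(\nu_m\mid\gamma)=\varphi(1)$. Lemma \ref{lem:follmer} and \eqref{eq:virial} give
$$\mathcal I(\nu_m)\le(1+a_2)\varphi(1)+a_1\frac{\varphi(1-\eta)-\varphi(1)}{2\eta}.$$
As $m\to\infty$, $\varphi(s)$ tends to $-\log\BB(B(0,s\varrho))$, which is equivalent to $\lambda_d(s\varrho)^{-2}$ as $\varrho\to0$. We use \eqref{eq:liminf}, and let $\varrho\to0$ and then $\eta\to0$. This gives
$$c_d^2\le(1+a_1+a_2)\,2\lambda_d<\tfrac{81}{64}\cdot2\lambda_d .$$
In particular $c_1<9\pi/16<1.77$, and part (i) is proved.

\subsubsection{High dimension}

For a large $\theta$, define $z_k\in(0,1)$ by $F'(z_k)=\theta/(k\pi)^2$, and put
$$v_k=\frac{1-z_k}{(k\pi)^2}=\frac{z_k}{\theta(1+z_k)},\qquad s^2=\sum_kv_k .$$
Comparison with integrals gives $\sum_kF(z_k)\sim\iota\sqrt\theta/\pi$ and $s^2\sim\iota/(\pi\sqrt\theta)$ as $\theta\to\infty$. Let $\Sigma$ be diagonal, with variance $1-z_k$ for each coordinate of $\xi_k$. Define $\varrho$ by $(1-\eta)\varrho=(1+4\eta)s\sqrt d$.

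By the Brascamp--Lieb inequality, the variances $w_{k,i}$ of $\nu_m$ are at most $1-z_k$. Hence, summing over $k\le m$ and $i\le d$,
$$2H(\nu_m\mid\gamma)=2\varphi(1)+\sum f(-z_k)+\sum z_k\Big(1-\frac{w_{k,i}}{1-z_k}\Big)\le2\varphi(1)+\sum f(-z_k)-\varphi'(1).$$
The function $\chi(z)=f(-z)-f(z)$ is convex and increasing on $[0,1)$, and the diagonal entries of $\E M$ are at least the $z_k$. Jensen's inequality gives $\E\tr\chi(M)\ge\sum\chi(z_k)$. By Lemma \ref{lem:follmer} and \eqref{eq:virial},
\begin{equation}\label{eq:highd}
\mathcal I(\nu_m)\le2H(\nu_m\mid\gamma)-\tfrac12\sum\chi(z_k)\le d\sum_{k\ge1}F(z_k)+\frac3\eta\varphi(1-\eta).
\end{equation}

It remains to bound $\varphi(1-\eta)$. Let $V$ be the series \eqref{eq:KL} with independent Gaussian coefficients of variances $1-z_k$. Anderson's inequality gives $e^{-\varphi(1-\eta)}\ge\mathbb P(\|V\|\le(1+4\eta)s\sqrt d)$. Each coordinate of $V(t)$ has variance $s^2-\sum v_k\cos(2k\pi t)$. The $v_k$ decrease and are $O(s^4)$, so by Abel summation this variance is $s^2+O(s^3)$ on $[s,1-s]$. Note also that a Brownian motion can be written as $V$ plus an independent centered Gaussian process.

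Cut $[s,1-s]$ into $\lceil(\eta s)^{-2}\rceil$ equal intervals. On each of them, for large $\theta$, the inequalities of Jensen and Doob give $\E\sup|V|\le(1+3\eta)s\sqrt d$. So $\sup|V|\le(1+4\eta)s\sqrt d$ there with probability at least $\eta/5$. On $[0,s]$, and by symmetry on $[1-s,1]$, Anderson's inequality bounds the same probability from below by $e^{-O(1/s)}$.

The Gaussian correlation inequality \cite{Royen} states that symmetric convex events are positively correlated. It yields
$$\varphi(1-\eta)\le\big(\eta^{-2}\log(5/\eta)+o(1)\big)s^{-2},$$
uniformly in $m$. Inserting this in \eqref{eq:highd} and \eqref{eq:liminf}, and letting $\theta\to\infty$ with $d$ fixed, we get
$$c_d^2\le\Big(\frac{1+4\eta}{1-\eta}\Big)^2\Big(c_*^2d^2+6d\,\eta^{-3}\log(5/\eta)\Big).$$
Letting $d\to\infty$ and then $\eta\to0$ completes the proof of part (ii).

\subsection{Proof of the strict inequality}

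The constant $\kappa_d$ corresponds to a pair in which the second path is conditioned to stay near the first. We show that this second path is then far from having the right law.

\begin{lemma}\label{lem:strict}
For every $a>0$ there is $b>0$ with the following property. Let $K\subset\R^m$ be a symmetric convex body, and let $e_1,\dots,e_N$ be orthonormal vectors with $|\langle\cdot,e_k\rangle|\le4$ on $K$. Put $\psi(x)=-\log\gamma(x+K)$. If $\pi$ is a self-coupling of $\gamma$ living on $\{y-x\in K\}$ and $H(\pi\mid\gamma\otimes\gamma)\le aN$, then
$$\Delta:=H(\pi\mid\gamma\otimes\gamma)-\int\psi\,d\gamma\ge bN.$$
\end{lemma}

\begin{proof}
Let $X\sim\gamma$ and, given $X$, let $Y$ have the strongly log-concave law $\gamma(\cdot\mid X+K)$. If $\pi_x$ denotes the conditional law of $y$ under $\pi$, then $\Delta=\E H(\pi_X\mid\gamma(\cdot\mid X+K))\ge0$. Talagrand's inequality and the convexity of $\W_2^2$ give
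\begin{equation}\label{eq:T2}
\W_2^2(\gamma,\mathrm{law}(Y))\le2\Delta.
\end{equation}

\emph{Step 1: the covariance of $Y$.} Differentiating $\gamma(x+K)$ gives $\nabla\psi(X)=\E[Y\mid X]$ and $\nabla^2\psi(X)=I-\Cov(Y\mid X)$. In particular $0\le\nabla^2\psi\le I$. Let $A=\E\nabla^2\psi(X)$. Gaussian integration by parts shows that $A=\E[YX^\top]$.

For a vector $u$, the function $m_u=\langle\nabla\psi,u\rangle$ is odd, its first Hermite component is $\langle Au,\cdot\rangle$, and $\E|\nabla m_u|^2\le\langle Au,u\rangle$. Its other components have degree at least $3$, so
\begin{equation}\label{eq:mu2}
\E m_u^2\le|Au|^2+\tfrac13\big(\langle Au,u\rangle-|Au|^2\big)\le\langle Au,u\rangle .
\end{equation}
With $T=A-A^2\ge0$, it follows that $\Cov Y\le I-\frac23T$. Comparing standard deviations along an eigenbasis of $T$, we deduce from \eqref{eq:T2} that $2\Delta\ge\tr(T^2)/9$. Put $s_k=\langle Te_k,e_k\rangle$, and let a bar denote the average over $k\le N$. Then
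\begin{equation}\label{eq:sbar}
\Delta\ge N\bar s^2/18 .
\end{equation}

\emph{Step 2: if $s_k$ is small, then $\langle X-Y,e_k\rangle$ is nearly Gaussian.} Let $D=X-Y$. Its covariance is $I-2A+\Cov Y\le2(I-A)$. Write $e_k=Ae_k+u$ with $u=(I-A)e_k$. Then
$$\E\langle D,Ae_k\rangle^2\le2s_k,\qquad\langle Au,u\rangle\le s_k.$$
Given $X$, we can write $\langle Y,u\rangle=\Theta(\xi)$, where $\Theta$ is increasing and $1$-Lipschitz and $\xi\sim\mathcal N(0,|u|^2)$ is independent of $X$. Both $\Theta(\xi)$ and $\xi-\Theta(\xi)$ are nondecreasing in $\xi$, so their conditional covariance is nonnegative. Hence
$$\Var(\xi-\Theta(\xi)\mid X)\le|u|^2-\Var(\Theta(\xi)\mid X)=\langle\nabla^2\psi(X)u,u\rangle.$$
Together with \eqref{eq:mu2}, this gives $\E(\xi-\langle Y,u\rangle)^2\le2s_k$. The variable $G_k=\langle X,u\rangle-\xi$ is centered Gaussian, and
\begin{equation}\label{eq:close}
\E(\langle D,e_k\rangle-G_k)^2\le8s_k .
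\end{equation}

\emph{Step 3: conclusion.} Let $v_k=\E G_k^2$ and $w_k=\E\langle D,e_k\rangle^2$. The mutual information of $X$ and $Y$ is at most $\E\psi(X)\le aN$. By the Gaussian rate-distortion bound, it is at least $\frac N2\log(1/\bar w)$. So $\bar w\ge e^{-2a}$, and \eqref{eq:close} gives
$$\sqrt{\bar v}+\sqrt{8\bar s}\ge e^{-a}.$$
The function $\Psi(v)=\int(\sqrt v|z|-4)_+^2\gamma(dz)$ is convex and increasing, and $0<\Psi(v)\le v$ for $v>0$. Since $|\langle D,e_k\rangle|\le4$, inequality \eqref{eq:close} also gives $\Psi(\bar v)\le8\bar s$. One of $\bar v$ and $8\bar s$ is at least $e^{-2a}/4$. In both cases $8\bar s\ge\Psi(e^{-2a}/4)$, and \eqref{eq:sbar} ends the proof.
\end{proof}

Let $r\le1$ and $N=\lfloor r^{-2}\rfloor$. Observe an optimal pair for $J(r)$ on the grid of mesh $2^{-j}/N$, with $j\ge1$. After a linear change of variables, this is a self-coupling of $\gamma$ with entropy at most $J(r)\le CN$. The grid paths bounded by $r$ form a symmetric convex body $K$. The first coordinates of the vectors $2b_k(x)(1/2)$, $k\le N$, are orthonormal linear forms, bounded by $4r\sqrt N\le4$ on $K$. Lemma \ref{lem:strict} and monotone convergence in $j$ give
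\begin{equation}\label{eq:gap}
J(r)\ge-\int\log\BB(B(x,r))\,\BB(dx)+b\lfloor r^{-2}\rfloor,
\end{equation}
with $b>0$ independent of $r$.

Finally, write $W(t)=W^\circ(t)+tW(1)$, where the bridge $W^\circ$ is independent of $W(1)$. For $\eta>0$,
$$\mathbb W(B(W,(1+\eta)r))\ge\BB(B(W^\circ,r))\;\gamma\{z:|z-W(1)|\le\eta r\}.$$
The logarithm of the last factor has mean $O(\log(1/r))$. By \eqref{eq:kappa} and Fatou's lemma, the first term on the right of \eqref{eq:gap} is at least $(\kappa_d-o(1))r^{-2}$. Hence $c_d^2\ge\kappa_d+b$, which proves part (iii).

\section{Proof of the main theorem in the Girsanov case}\label{sec:girsanov}

Put $\eps(x)=c_d/\sqrt{L-\En(x)}$. By \eqref{eq:A1}, this is of order $L^{-1/2}$ uniformly in $x$. We have to show that $\W_p^p(\widehat\mu_n,\Q)\sim\E[\eps(X)^p]$. We fix a small $\eta<\delta/10$, then a small $\alpha>0$ depending on $\eta$, and we use $N=\lceil\alpha L\rceil$ blocks. The \emph{fixed case} is the one where the drifts do not depend on $n$.

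\subsection{Preliminaries}

Let $\Q'$ be the law of the Euler scheme for $X$, in which the drift is frozen at the time $t'=\lfloor Nt\rfloor/N$. Under $\Q'$, the bridges $b_k$ are independent with law $\BB$, and independent of the skeleton. Since $\E|X_t-X_{t'}|^2=O(1/L)$, assumption \eqref{eq:A2} gives
$$H(\Q\mid\Q')=\frac12\E\int_0^1|h(t,X_t)-h(t',X_{t'})|^2dt\longrightarrow0 .$$
By Pinsker's inequality, the total variation distance between $\Q$ and $\Q'$ tends to $0$.

Under $\Q$, the difference $\log Z-\En$ is a stochastic integral with bracket at most $2L$. This and our assumptions give, for $a>0$,
\begin{equation}\label{eq:logZ}
\Q(|\log Z-\En|>aL)\le2n^{-a^2/4},\qquad|\En(x)-\En(y)|\le o(L)\|x-y\| .
\end{equation}
Let $u(x)$ be the largest multiple of $\eta$ not exceeding $1-\En(x)/L$. It belongs to the finite set $\mathcal U=\eta\mathbb Z\cap[\delta-\eta,1]$.

We call a random sequence $\Delta_n$ \emph{negligible} if $n^a\Delta_n\to0$ for some $a>0$, in probability in general and almost surely in the fixed case. If $\xi_1,\dots,\xi_n$ are i.i.d.\ in $[0,2n^{1-\eta}]$ with mean at most $1$, Rosenthal's inequality gives
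\begin{equation}\label{eq:ros}
\E\Big|\frac1n\sum_i\xi_i-\E\xi_1\Big|^q=O(n^{-q\eta/2})\qquad\text{for all }q\ge2.
\end{equation}
By the Borel--Cantelli lemma, a sequence with such moments is negligible.

It follows that $S_n-1$ and $\widehat\mu_n(A_n)-\Q(A_n)$ are negligible, for any deterministic sets $A_n$. Indeed, \eqref{eq:ros} handles the weights below $n^{1-\eta}$. The others contribute a polynomially small mean, by \eqref{eq:logZ}. In the fixed case $Z$ has all moments, so almost surely there are no such weights for large $n$.

\subsection{Proof of the lower bound}

For $u\in\mathcal U$, let $r_u=c_d\sqrt{\alpha/(u+5\eta)}$. By Lemma \ref{lem:limit}, we can choose $\alpha$ so that $\alpha J_*(r_u)>u+4\eta$ for all $u\in\mathcal U$. Relative entropy has compact level sets. So these inequalities remain true if, in the definition of $J_*$, the marginals are only required to lie in a small closed weak neighborhood $\mathcal O$ of $\BB$.

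Let $A$ be the set of paths such that
$$\frac1N\sum_k\delta_{b_k(x)}\in\mathcal O,\qquad\frac{d\Q}{d\Q'}(x)\le2,\qquad\log Z(x)\ge\En(x)-\eta L.$$
Then $\Q(A)\to1$. We apply the upper bound in Sanov's theorem \cite[Theorem 6.2.10]{DZ} to the $N$ pairs of bridges. For large $n$, it gives
$$\Q'\otimes\Q'\big(x,y\in A,\ \|x-y\|\le r_u/\sqrt N\big)\le n^{-u-4\eta}.$$

Put $\eps_-(x)=r_{u(x)}/\sqrt N$, which is at least $(1-C\eta)\eps(x)$ for large $n$. Suppose that $u(x)=u$, $y\in A$ and $\|x-y\|\le\eps_-(x)$. Then \eqref{eq:logZ} gives $Z(y)\ge n^{1-u-3\eta}$. Consider the covered mass
$$\Xi_n=\Q\big\{x\in A:\ \|x-Y_i\|\le\eps_-(x)\text{ for some }i\le n\text{ with }Y_i\in A\big\}.$$
Since $d\PP=d\Q/Z$, the union bound yields
$$\E\,\Xi_n\le n\sum_{u\in\mathcal U}4\,n^{-1+u+3\eta}\,n^{-u-4\eta}=O(n^{-\eta}).$$

Under any coupling of $\Q$ and $\widehat\mu_n$, the event $\|x-y\|\le\eps_-(x)$ has probability at most $\Q(A^c)+\widehat\mu_n(A^c)+\Xi_n$. This tends to $0$ in probability. Therefore
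\begin{equation}\label{eq:lb}
\W_p^p(\widehat\mu_n,\Q)\ge(1-C\eta-o(1))\,\E[\eps(X)^p].
\end{equation}
In the fixed case, $\Xi_{2^j}\to0$ almost surely. For $2^{j-1}<n\le2^j$, we use the set $A$ and the radius $\eps_-$ built for $2^j$. The covered mass is then at most $\Xi_{2^j}$, and $\log2^j\sim\log n$. So \eqref{eq:lb} holds almost surely.

\subsection{Proof of the upper bound}

We construct a measure $\pi$ on $\{\|x-y\|\le1\}$, with both marginals at most $\Q$, such that for some $a>0$ and all large $n$,
\begin{equation}\label{eq:goal}
\pi(\mathscr C^2)\ge1-n^{-a},\qquad R:=\frac{d\pi}{d(\Q\otimes\PP)}\le2n^{1-\eta},\qquad\int\|x-y\|^pd\pi\le(1+C\eta)\E[\eps(X)^p].
\end{equation}
We then turn it into a coupling of $\Q$ and $\widehat\mu_n$.

\subsubsection{The main part of the mass}

Tile $\R^d$ by cubes of diameter $\eta/\sqrt L$, and let $T(x)$ be the sequence of cubes containing the points $x(k/N)$. Under $\Q'$, the increments of $T$, seen in $\mathbb Z^d$, have mean length at most $C/(\alpha\eta)$. So the Shannon entropy of $T$ is at most $Nd\log(C/(\alpha\eta))$, which is below $\eta^2L$ if $\alpha$ is small. Let $q_T$ be the $\Q'$-probability of the value $T$. By Markov's inequality, $q_T\ge n^{-\eta}$ with probability at least $1-\eta$.

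Let $x_T$ be the polygonal path from $0$ through the centers of the cubes. Then $\|x-x_T\|\to0$ in probability. By \eqref{eq:logZ}, with $\Q'$-probability tending to $1$,
\begin{equation}\label{eq:typ}
|\En(x)-\En(x_T)|\le\eta L,\qquad Z(x)\le n^{1-u(x_T)+2\eta}.
\end{equation}

We now set $r_u=c_d\sqrt{\alpha/(u-5\eta)}$, and take $\alpha$ so small that also $\alpha J(r_u)<u-4\eta$ for all $u\in\mathcal U$. Let $R_u$ be the density of a symmetric optimizer for $J(r_u)$. We define a symmetric self-coupling $\pi'$ of $\Q'$ as follows. Draw $T$, and then two skeletons which are independent given $T$. With $u=u(x_T)$, draw the $N$ pairs of bridges independently with density $R_u$. The density of $\pi'$ with respect to $\Q'\otimes\Q'$ is
$$R'(x,y)=\frac{\mathbf 1_{T(x)=T(y)}}{q_T}\prod_{k=1}^NR_u(b_k(x),b_k(y)).$$

By the law of large numbers, the product is at most $n^{u-4\eta}$ with $\pi'$-probability tending to $1$. Moreover $\|x-y\|\le r_u/\sqrt N+\eta/\sqrt L$. With \eqref{eq:typ}, this shows that the symmetric set $G$ defined by
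$$R'(x,y)\max(Z(x),Z(y))\le n^{1-\eta},\qquad\|x-y\|\le(1+C\eta)\min(\eps(x),\eps(y))$$
has $\pi'$-mass at least $1-\eta-o(1)$.

Let $w=\min(1,d\Q/d\Q')$ and $\pi_1=\mathbf 1_Gw(x)w(y)\pi'$. The density of $\pi_1$ with respect to $\Q\otimes\PP$ is at most $\mathbf 1_GR'(x,y)Z(y)\le n^{1-\eta}$. Both marginals of $\pi_1$ equal $\Q-\sigma$, for some $\sigma\ge0$ of mass at most $\eta+o(1)$.

\subsubsection{The remaining mass}

We couple $\sigma$ with itself at a coarser scale $r=C_0/\sqrt L$. The path $X$ is the sum of $W$ and of a path with Lipschitz constant $O(\sqrt L)$. Such Lipschitz paths can be covered by $e^{C\sqrt L/r}=n^{C/C_0}$ sets of diameter $r$. To $W$ we apply Lemma \ref{lem:quant} with $v=\delta L/100$.

For a large $C_0$ independent of $\eta$, we obtain at most $n^{\delta/8}$ disjoint Borel sets $D_j$ of diameter at most $2r$, which carry all but a polynomially small part of $\Q$. By \eqref{eq:logZ}, we can also require $Z\le n^{1-\delta/2}$ on them. Put
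$$\pi_2=\sum_{j:\ \sigma(D_j)\ge n^{-\delta/4}}\frac{\sigma|_{D_j}\otimes\sigma|_{D_j}}{\sigma(D_j)} .$$
The omitted sets have total $\sigma$-mass at most $n^{-\delta/8}$. The density of $\pi_2$ with respect to $\Q\otimes\PP$ is at most $n^{1-\delta/4}$, and its cost is at most $(\eta+o(1))(2r)^p$. So $\pi=\pi_1+\pi_2$ satisfies \eqref{eq:goal}.

\subsubsection{Passing to the sample}

Let
$$\widehat m(x)=\frac1n\sum_iR(x,Y_i),\qquad m(x)=\E\,\widehat m(x).$$
The bounds on the marginals of $\pi$ say that $m\le1$ and $\int R(x,y)\Q(dx)\le Z(y)$ almost everywhere. Hence the measure
$$\widehat\pi(dx,dy)=\frac1{n\max(1,S_n)}\sum_{i=1}^n\frac{R(x,Y_i)}{\max(1,\widehat m(x))}\,\Q(dx)\,\delta_{Y_i}(dy)$$
has first marginal at most $\Q$ and second marginal at most $\widehat\mu_n$. Its missing mass is at most
$$\Delta_n=n^{-a}+\int|\widehat m-m|\,d\Q+|S_n-1| .$$
Applying \eqref{eq:ros} for each $x$, and then Jensen's inequality, shows that $\Delta_n$ is negligible.

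The cost of $\widehat\pi$ is at most $\frac1n\sum_i\int R(x,Y_i)\|x-Y_i\|^p\Q(dx)$. By \eqref{eq:ros} again, this differs from $\int\|x-y\|^pd\pi$ by a negligible term. We complete $\widehat\pi$ to a coupling in any way. By the Cauchy--Schwarz inequality, the added cost is at most
$$2^p\Big(\sqrt{\Delta_n\,\E\|X\|^{2p}}+\Delta_n\max_{i\le n}\|Y_i\|^p\Big).$$
Here $\E\|X\|^{2p}=O(L^p)$, and $\max_i\|Y_i\|\le C\sqrt L$ outside an event of probability $O(n^{-2})$. So the added cost is negligible too.

\subsection{Conclusion}

Negligible terms are $o(L^{-p/2})$, so we have proved that
$$\W_p^p(\widehat\mu_n,\Q)\le(1+C\eta+o(1))\,\E[\eps(X)^p],$$
in probability, and almost surely in the fixed case. Combining this with \eqref{eq:lb} and letting $\eta\to0$ along a sequence proves Theorem \ref{thm:girsanov}.

\appendix

\section{Small balls and eigenvalues}\label{app}

\subsection{The Feynman--Kac formula}
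By Brownian scaling, the integral below is a ratio of two heat kernels, taken at the point $(0,0)$ and at time $\varrho^{-2}$. The numerator is the Dirichlet kernel of $-\frac12\Delta-t|x|^2$ in the unit ball, and the denominator is the free kernel. The eigenfunction expansion gives
\begin{equation}\label{eq:FK}
-\varrho^2\log\int_{B(0,\varrho)}\exp\Big(t\varrho^{-4}\int_0^1|x|^2\Big)\BB(dx)\xrightarrow[\varrho\to0]{}\Lambda(t).
\end{equation}
The case $t=0$ is the small-ball estimate for $\BB$. Integrating the Dirichlet kernel over the endpoint gives the one for $\mathbb W$.

\subsection{A bound in every dimension}
Let $\phi>0$ be the Dirichlet ground state of the unit ball, which is radial and decreasing. Integrating $-\Delta\phi=2\lambda_d\phi$ over the ball of radius $|x|$ gives $-x\cdot\nabla\log\phi(x)\ge2\lambda_d|x|^2/d$. Put $a=2\lambda_d(1-z)/d$ and $\psi=\phi\,e^{a|x|^2/2}$. Then
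$$-\frac{\Delta\psi}{2\psi}=\lambda_d-a\,x\cdot\nabla\log\phi-\frac{ad}2-\frac{a^2|x|^2}2\ge z\lambda_d+t|x|^2,\qquad t=\frac{2\lambda_d^2(1-z^2)}{d^2}.$$
Multiplying by $\psi$ and integrating against the positive ground state of $-\frac12\Delta-t|x|^2$ yields $\Lambda(t)\ge z\lambda_d$.

\subsection{A bound in dimension one}
Suppose that, in some normalized trial state, the operator has mean $E$ and variance $v$. Suppose also that its second eigenvalue is at least $E'>E$. Temple's inequality \cite[Theorem XIII.5]{RS} states that its lowest eigenvalue is at least $E-v/(E'-E)$.

Take $t=3/4$ and the state $\cos(\pi x/2)$ on $(-1,1)$. Its second and fourth moments are $m_2=\frac13-\frac2{\pi^2}$ and $m_4=\frac15-\frac4{\pi^2}+\frac{24}{\pi^4}$. Thus
$$E=\frac{\pi^2}8-tm_2=1.1356\ldots,\qquad v=t^2(m_4-m_2^2)=0.01351\ldots,\qquad E'=\frac{\pi^2}2-t=4.184\ldots,$$
which gives $\Lambda(3/4)>1.131$.

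\end{document}
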